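\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{train}}}
\newcommand{\Ete}{\mathcal{E}_{\mathrm{test}}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dist}{dist}

\title{What Is the Best Possible Guarantee for\\ Zero-Shot Super-Resolution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator learned on a coarse output grid is often evaluated on a finer one. Subedi and Tewari bounded the fine-grid error in terms of the coarse-grid error when outputs are H\"older continuous with exponent at most one. We determine the best possible bound of this kind for every pair of finite grids. In their setting our bound is attained exactly, and it can tend to zero while theirs stays above $1/2$. For H\"older smoothness of any higher order, it is attained up to a factor that depends only on the order and the dimension. The bound needs smoothness only in mean square, so it also covers solutions with randomly located shocks. Finally, we give matching upper and lower bounds on arbitrary grids for a range of Sobolev and Besov spaces.
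\end{abstract}

\section{Introduction}

A neural operator can be queried at output locations that never appeared in its training data. When such queries are accurate, the model is said to perform zero-shot super-resolution \cite{Li}. Since a practitioner can validate the model only on the training grid, it matters how much the error on that grid says about the error on a finer one.

Subedi and Tewari \cite{ST} showed that without regularity it may say nothing. They then proved a positive result. Let $Z\subseteq E$ be the training and testing grids, and suppose that the true and predicted outputs are $s$-H\"older with constant $c$, where $s\le 1$. Their Theorem~2 states that
\begin{equation}\label{eq:ST}
\Ete\le \frac{|Z|}{|E|}(2\nu-1)\,\Etr+\Big(1-\frac{|Z|}{|E|}\Big)\,8c^2\beta^{2s}.
\end{equation}
Here $\beta$ is the largest distance from a test point to $Z$, and $\nu$ is the largest number of test points that share a nearest neighbor in $Z$. They gave no matching lower bound, and they left Sobolev and Besov classes as an open problem.

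We replace \eqref{eq:ST} by the optimal bound. Its proof compares each test point with its nearest neighbor. We allow an arbitrary linear interpolation scheme $A$ from $Z$ to $E$, which has a \emph{load} and a \emph{bias}. Our main result (Theorems~\ref{thm:lb} and~\ref{thm:ub}) is that for every $s>0$, every pair of grids in $\R^d$ and every $\varepsilon\ge0$,
\begin{equation}\label{eq:main}
\sup\{\Ete:\ \Etr\le\varepsilon\}\ \asymp\ \inf_A\big\{\load(A)\,\varepsilon+c^2\bias(A)\big\},
\end{equation}
with constants that depend only on $s$ and $d$. The supremum is over pairs of operators with $s$-H\"older outputs of seminorm at most $c$. For $s\le1$ we find the left side exactly. The grids need not be separated, dense or otherwise well shaped. The difficult half of \eqref{eq:main} is the lower bound, which says that if no interpolation scheme certifies super-resolution, then super-resolution fails for some pair of smooth operators.

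We then make the bound explicit. For $s\le1$ it equals, within a factor of four, an expression in the test mass that nearby training points cannot serve (Theorem~\ref{thm:hall}). One consequence is that $\nu$ need not be controlled for the test error to vanish. We also show that the bound applies to the inviscid Burgers equation, and we treat Sobolev and Besov classes (Theorem~\ref{thm:besov}).

\section{Related Works}

The closest work is \cite{ST}, whose formulation we adopt. Empirical successes and failures of zero-shot super-resolution are reported in \cite{Li} and \cite{Sak}.

In approximation theory, sampling inequalities bound a Lebesgue norm by sampled values and a power of the fill distance \cite{WR}. Krieg and Sonnleitner \cite{KS} characterized the recovery error of Sobolev functions from exact data on any point set in a convex domain, with error measured against Lebesgue measure. In our problem both measures are arbitrary and the training error is nonzero. For $s>1$, the distance to the training grid then no longer determines the answer.

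Our duality argument starts from Smolyak's lemma on the optimal recovery of one linear functional \cite{MR,Don}. For recovering a whole function, linear methods are optimal in Hilbert spaces \cite{MM}, and nearly optimal under type~2 assumptions \cite{Mau,CW}. H\"older spaces do not have type~2. For general symmetric polytopes and Gaussian noise, the guarantee of Juditsky and Nemirovski \cite{JN} loses a logarithm of the number of constraints. Foucart \cite{Fou} studies recovery of the maximum of a H\"older function from inexact data.

The passage from $Z$ to $E$ is also a covariate shift. Relations between source and target errors are studied in \cite{HK}, and minimax rates over classes of distribution pairs in \cite{PMW,Zam}. Matching distributions only up to a bounded density ratio appears in \cite{Wu}. The deficiency in Theorem~\ref{thm:hall} combines that idea with the quantity in Strassen's theorem \cite{Str}.

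Our lower bound borrows ideas from Whitney extension theory. Convex sets of jets are due to Fefferman \cite{Fef}, and localizing a function at its own natural scale goes back to Fefferman and Phong \cite{FP}. The idea that a set of jets changes shape at only boundedly many scales appears in \cite{CFIK}. We prove the version that we need in full. To our knowledge, \eqref{eq:main} and the two-sided formulas in Theorems~\ref{thm:hall} and~\ref{thm:besov}(i) are new.

\section{Problem Formulation}

Let $Z\subseteq E\subset\R^d$ be finite nonempty sets, called $\mathcal Y_{\mathrm{train}}$ and $\mathcal Y_{\mathrm{test}}$ in \cite{ST}. Let $P$ and $Q$ be the uniform distributions on $Z$ and $E$, with $L^2$ norms $\|\cdot\|_P$ and $\|\cdot\|_Q$. All four theorems also hold, with the same proofs, for arbitrary positive probability weights. Given an input distribution $\mu$, a ground truth operator $G$ and an estimator $\Fh$, set
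\[
\Etr(\Fh)=\EE_{v\sim\mu}\|\Fh(v)-G(v)\|_P^2,\qquad
\Ete(\Fh)=\EE_{v\sim\mu}\|\Fh(v)-G(v)\|_Q^2 .
\]

Write $s=q+\alpha$, where $q\ge0$ is an integer and $\alpha\in(0,1]$. For $f\in C^q(\R^d)$ define
\[
[f]_s=\max_{|\gamma|=q}\ \sup_{x\ne x'}\frac{|\partial^\gamma f(x)-\partial^\gamma f(x')|}{|x-x'|^\alpha}.
\]
For a signed measure $\pi$ on $E$, let $\|\pi\|_*=\sup\{|\pi(f)|:[f]_s\le1\}\in[0,\infty]$.

\begin{definition}\label{def:reg}
An operator $F$ is \emph{$(s,c)$-regular} if $\EE_{v\sim\mu}[\pi(F(v))^2]\le c^2\|\pi\|_*^2$ for every signed measure $\pi$ on $E$.
\end{definition}

This holds if each output agrees on $E$ with a function of seminorm at most $c$. For $s\le1$, H\"older functions extend to $\R^d$ with the same constant by McShane's theorem, so the hypothesis of \cite{ST} implies ours. Section~\ref{sec:reg} shows that ours is strictly weaker.

\subsection{Load and Bias of an Interpolation Scheme}

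\begin{definition}
A \emph{scheme} is a matrix $A\in\R^{E\times Z}$. Let $|A|$ be its entrywise absolute value, and let $b_A(y)=\|\delta_y-\sum_z A_{yz}\delta_z\|_*$ be its worst interpolation error at $y\in E$. Define
\[
\load(A)=\max_{\rho\ge0,\ \|\rho\|_P\le1}\big\||A|\rho\big\|_Q^2,\qquad \bias(A)=\|b_A\|_Q^2,
\]
where $\rho$ ranges over $\R^Z$. For $\varepsilon\ge0$ and $c>0$, define
\[
\Psi_A(\varepsilon,c)=\max_{\rho\ge0,\ \|\rho\|_P^2\le\varepsilon}\big\||A|\rho+c\,b_A\big\|_Q^2,
\qquad \Psi(\varepsilon,c)=\inf_A\Psi_A(\varepsilon,c).
\]
\end{definition}

The infimum is a finite-dimensional convex problem. Since $|A|\rho$ and $b_A$ are nonnegative,
\begin{equation}\label{eq:sandwich}
\load(A)\,\varepsilon+c^2\bias(A)\ \le\ \Psi_A(\varepsilon,c)\ \le\ \Big(\sqrt{\load(A)\,\varepsilon}+c\sqrt{\bias(A)}\Big)^2 .
\end{equation}
The two sides differ by a factor of at most two. For $s\le1$, the nearest-neighbor scheme has load $\nu|Z|/|E|$ and bias at most $\beta^{2s}$.

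\section{Limits of Zero-Shot Super-Resolution: A Lower Bound}

We first show that no guarantee can be substantially smaller than $\Psi$.

\begin{theorem}[Lower Bound on Every Pair of Grids]\label{thm:lb}
There is a constant $C=C(s,d)$, with $C=1$ when $s\le1$, such that for all grids $Z\subseteq E$, all $\varepsilon\ge0$ and all $c>0$, some function $f$ satisfies
\begin{equation}\label{eq:extremal}
[f]_s\le c,\qquad \|f\|_P^2\le\varepsilon,\qquad \|f\|_Q^2\ge\Psi(\varepsilon,c)/C .
\end{equation}
Consequently, the following hold for every $\mu$.
\begin{itemize}
\item[\emph{(i)}] \emph{(No better generalization bound)} There are operators $G$ and $\Fh$, all of whose outputs have seminorm at most $c$, with $\Etr(\Fh)\le\varepsilon$ and $\Ete(\Fh)\ge\Psi(\varepsilon,2c)/C$.
\item[\emph{(ii)}] \emph{(No better learner)} There are two operators whose outputs have seminorm at most $c$ and vanish on $Z$, such that every learning rule, at every sample size, has expected test error at least $\Psi(0,c)/C$ for one of them.
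\end{itemize}
If $\Psi=\infty$, the statements hold with any finite number in place of $\Psi/C$.
\end{theorem}

If a linear functional $\phi$ has $\EE\,\phi(v)^2=1$, the same errors are realized by $(s,c)$-regular rank-one linear operators, namely multiples of $v\mapsto\phi(v)f$. This is the type of operator used in the impossibility theorem of \cite{ST}, now with smooth outputs.

Appendix~\ref{app:lb} contains the proof, which has two parts. A minimax argument first finds a worst allocation $\rho$ of the error budget over $Z$. For this $\rho$, each test point has its own worst function subject to $|f|\le\rho$ on $Z$. It remains to merge these functions into one. For $s\le1$ we can take their maximum.

For $s>1$ the maximum is not smooth, and the usual bumps placed between training points can be far too small. For example, let $s=d=2$ and let $Z$ be a $\delta$-dense subset of the unit circle. At distance $\delta$ from the circle, a function of seminorm one that vanishes near $Z$ is $O(\delta^2)$. The function $(|x|^2-1)/2$ also vanishes on $Z$, yet has size of order $\delta$ there. We instead cut off the extremal functions themselves, and show that boundedly many pieces suffice at each location.

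\section{A Matching Generalization Bound}

The same function $\Psi$ is also an upper bound.

\begin{theorem}[Optimal Generalization Bound]\label{thm:ub}
Let $G$ be $(s,c)$-regular and let $\Etr(\Fh)\le\varepsilon$.
\begin{itemize}
\item[\emph{(i)}] If $\Fh$ is also $(s,c)$-regular, then $\Ete(\Fh)\le\Psi(\varepsilon,2c)$.
\item[\emph{(ii)}] For any $\Fh$ and any scheme $A$, the estimator $\Fh_A(v)=A\,(\Fh(v)|_Z)$ satisfies $\Ete(\Fh_A)\le\Psi_A(\varepsilon,c)$.
\end{itemize}
\end{theorem}

The short proof is in Appendix~\ref{app:ub}. Theorems~\ref{thm:lb} and~\ref{thm:ub} and inequality \eqref{eq:sandwich} give \eqref{eq:main}. Under the hypotheses of \cite[Theorem~2]{ST}, the largest possible test error is exactly $\Psi(\varepsilon,2c)$. Part (ii) removes the smoothness assumption on the estimator by a post-processing step that uses no fine-grid data.

Subedi and Tewari ask when training error at most $\varepsilon$ guarantees test error $O(\varepsilon)$. For H\"older classes, \eqref{eq:main} gives a necessary and sufficient condition: some scheme has $\load(A)=O(1)$ and $c^2\bias(A)=O(\varepsilon)$.

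\medskip\noindent\textbf{Recovering \eqref{eq:ST}.}
Let $s\le1$ and let $A$ be the nearest-neighbor scheme. Then
\[
\big\||A|\rho+2c\,b_A\big\|_Q^2\le\frac1{|E|}\Big(\sum_{z\in Z}\rho(z)^2+\sum_{y\in E\setminus Z}\big(2\rho(\mathrm{nn}(y))^2+8c^2\beta^{2s}\big)\Big).
\]
Each $z$ is the nearest neighbor of at most $\nu-1$ points of $E\setminus Z$. Hence $\Psi(\Etr,2c)$ never exceeds the right side of \eqref{eq:ST}.

\subsection{Specializing to Uniform Grids}

On uniform grids, $\Psi$ has the order familiar from sampling inequalities. See Appendix~\ref{app:cor} for the proof.

\begin{corollary}\label{cor:unif}
Let $Z$ and $E$ be the uniform grids on $[0,1)^d$ with $N\ge q+1$ and $mN$ points per direction, where $m\ge2$ is an integer. Then $\Psi(\varepsilon,c)\asymp\varepsilon+c^2N^{-2s}$, with constants depending only on $s$ and $d$. If $s\le1$, the scheme $A$ that rounds each coordinate down satisfies
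\[
\Psi_A(\varepsilon,c)\le\big(\sqrt\varepsilon+c\,(d/3)^{s/2}N^{-s}\big)^2 .
\]
\end{corollary}

This case shows why the error budget must be allocated globally. For $c=1$ and $N^{-2s}\le\varepsilon\le1$, a single bump gives any chosen test point a squared error of order $\varepsilon^{2s/(2s+d)}$. The worst average error is only of order $\varepsilon$, so it cannot be found by averaging the worst errors of individual points.

\subsection{Non-uniform Grids}

For $s\le1$, the optimal bound can be read from the geometry of any pair of grids. Write $S^t=\{x:\dist(x,S)\le t\}$, and for $\lambda\ge1$ define
\[
\Delta_\lambda(t)=\max_{S\subseteq E}\big(Q(S)-\lambda P(S^t)\big),\qquad
\Gamma_\lambda=\int_0^\infty\Delta_\lambda(t)\,2s\,t^{2s-1}\,dt .
\]
Suppose that each training point $z$ may serve test mass $\lambda P(z)$ within distance $t$. By max-flow min-cut, $\Delta_\lambda(t)$ is the test mass that the best assignment leaves unserved.

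\begin{theorem}[Geometric Form]\label{thm:hall}
If $s\le1$, then for all grids in every dimension, all $\varepsilon\ge0$ and all $c>0$,
\[
\tfrac14\inf_{\lambda\ge1}\big(\lambda\varepsilon+c^2\Gamma_\lambda\big)\ \le\ \Psi(\varepsilon,c)\ \le\ 4\inf_{\lambda\ge1}\big(\lambda\varepsilon+c^2\Gamma_\lambda\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:hall}, compares level sets of the error under $P$ and $Q$. In these terms, \eqref{eq:ST} uses a single zero of $\Delta$, at $t=\beta$ and $\lambda=\nu|Z|/|E|$.

\medskip\noindent\textbf{On the role of $\nu$.}
Let $Z$ be the uniform grid with $N^d$ points, and let $E\supseteq Z$ be \emph{any} finite subset of $[0,1)^d$. For $\sqrt d/N\le t\le\sqrt d$, every ball of radius $t$ centered in $[0,1)^d$ has $P$-mass at least $(t/(2\sqrt d))^d$. Taking $\lambda=(2\sqrt d/t)^d$ gives $\Delta_\lambda(t)=0$ and $\Gamma_\lambda\le t^{2s}$. Optimizing over $t$, we find for $c=1$ and $\Etr\le1$ that
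\[
\Ete\le C_d\big(\Etr^{\,2s/(2s+d)}+N^{-2s}\big).
\]
Now suppose that half of the test points share a nearest neighbor, as under strong local refinement, and that $\Etr=N^{-d}$. The right side of \eqref{eq:ST} is at least $1/2$, while our bound is $O(N^{-2sd/(2s+d)})$.

\section{On the Regularity Assumption}\label{sec:reg}

Definition~\ref{def:reg} asks for smoothness only on average over inputs. The following criterion is proved in Appendix~\ref{app:ub}.

\begin{proposition}\label{prop:ms}
Suppose that $U(y)=F(\cdot)(y)$ lies in $L^2(\mu)$ for $y\in E$. Then $F$ is $(s,c)$-regular in each of the following cases.
\begin{itemize}
\item[\emph{(i)}] $s\le1$, and $\|U(y)-U(y')\|_{L^2(\mu)}\le c|y-y'|^s$ for $y,y'\in E$.
\item[\emph{(ii)}] $U$ extends to a $C^q$ map $\R^d\to L^2(\mu)$ whose derivatives of order $q$ are $\alpha$-H\"older with constant $c$.
\end{itemize}
\end{proposition}

\noindent\textbf{Inviscid Burgers equation.}
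Let $G$ map a $1$-periodic initial condition $v$ to the right-continuous entropy solution $u$ at a fixed time. Shocks put $G$ outside the scope of \eqref{eq:ST}. Suppose that $\mu$ is translation invariant and that $c^2=\EE\,\mathrm{TV}(v)^2<\infty$, where $\mathrm{TV}$ is the total variation over a period. Both conditions hold for the random-phase inputs used in \cite{ST}. The solution operator commutes with translations and does not increase total variation \cite{Daf}, so
\[
\EE|u(y+h)-u(y)|^2=\EE\int_0^1|u(x+h)-u(x)|^2dx\le|h|\,\EE\,\mathrm{TV}(u)^2\le c^2|h| .
\]
Thus $G$ is $(\frac12,c)$-regular. By Theorem~\ref{thm:ub}(ii) and Corollary~\ref{cor:unif}, any estimator on the uniform $N$-point grid can be extended to every uniform refinement with test error at most $(\sqrt{\Etr}+cN^{-1/2})^2$.

\section{When Outputs Lie in a Sobolev or Besov Space}

Let $E\subset[0,1)^d$. Let $X$ be a Besov space $B^s_{p,r}(\R^d)$ or a Sobolev space $W^{s,p}(\R^d)$, with $1\le p,r\le\infty$ and $\theta=s-d/p>0$. For $\varepsilon,c>0$ define
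\[
\Phi=\sup\{\|f\|_Q^2:\ \|f\|_X\le c,\ \|f\|_P^2\le\varepsilon\}.
\]
By rescaling $f$, we see that every $f\in X$ satisfies
\begin{equation}\label{eq:hom}
\|f\|_Q^2\le\Phi\cdot\big(\|f\|_P^2/\varepsilon+\|f\|_X^2/c^2\big).
\end{equation}
Hence $\Etr\le\varepsilon$ and $\EE\|\Fh(v)-G(v)\|_X^2\le c^2$ imply $\Ete\le2\Phi$. Constant operators show that no bound below $\Phi$ is valid. It therefore remains to determine $\Phi$.

Let $B(y,t)$ denote a closed ball. For $\lambda>0$ and $y\in E$, let $\varrho_\lambda(y)$ be the least $t\in[0,1]$ with
\[
Q(B(y,t))\le\lambda P(B(y,t)),
\]
and let $\varrho_\lambda(y)=1$ if there is none. For a half-open dyadic cube $I\subseteq[0,1)^d$ of side $\ell_I$, put
\[
E_I=\{y\in E\cap I:\ \ell_I/2<\varrho_\lambda(y)\le\ell_I\},\qquad w_\lambda(I)=\ell_I^{2\theta}\,Q(E_I).
\]
For an array indexed by dyadic cubes, $\|\cdot\|_{p,r}$ means the $\ell_p$ norm within each side length followed by the $\ell_r$ norm across side lengths. Set $1/p^*=(1-2/p)_+$ and $1/r^*=(1-2/r)_+$.

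\begin{theorem}[Sobolev and Besov Classes]\label{thm:besov}
The following hold for all grids, with constants depending only on $X$.
\begin{itemize}
\item[\emph{(i)}] If $X=B^s_{p,r}$ and $d/p<s<1$, then
$\displaystyle\ \Phi\asymp\inf_{\lambda>0}\big\{\lambda\varepsilon+c^2\|w_\lambda\|_{p^*,r^*}\big\}$.
\item[\emph{(ii)}] If $X=B^s_{p,r}$ or $W^{s,p}$ with $2\le p,r<\infty$ and any $s>d/p$, then
\[
\Phi\asymp\inf_A\Big\{\|A\|_{L^2(P)\to L^2(Q)}^2\,\varepsilon+c^2\sup_{\|f\|_X\le1}\|f-A(f|_Z)\|_Q^2\Big\}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:besov}. Part (ii) is a direct application of Maurey's extension theorem, in the spirit of \cite{CW}. In part (i) with $p=r=\infty$, the second term is comparable to $c^2\,\EE_{y\sim Q}\,\varrho_\lambda(y)^{2s}$.

On uniform grids, a large constant $\lambda$ gives $\varrho_\lambda\le\sqrt d/N$ and $Q(E_I)\lesssim\ell_I^d$. For $p\ge2$, part (i) then yields $\Phi\lesssim\varepsilon+c^2N^{-2s}$. Embedding $X$ in a H\"older space and applying \eqref{eq:ST} gives only $\varepsilon+c^2N^{-2(s-d/p)}$.

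\section{Discussion and Future Work}

For H\"older outputs, the zero-shot guarantee on any pair of grids is determined by the best trade-off between the load and the bias of an interpolation scheme. Two questions remain. First, our constant $C(s,d)$ for $s>1$ comes from a covering argument, and we do not know its true growth with $d$. Second, Theorem~\ref{thm:besov} does not treat $s\ge1$ when an exponent $p$ or $r$ is below two or infinite. Of those spaces, only the H\"older classes are covered here.

\appendix

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

Since $\Psi(\varepsilon,c)=c^2\Psi(\varepsilon/c^2,1)$, it suffices to prove \eqref{eq:extremal} for $c=1$.

\subsection{Allocating the Training Error}

For $\rho\in[0,\infty)^Z$ and $y\in E$, let
\[
\omega_\rho(y)=\sup\{f(y):\ [f]_s\le1,\ |f|\le\rho\text{ on }Z\}.
\]

\begin{lemma}\label{lem:dual}
There is $\rho\ge0$ with $\|\rho\|_P^2\le\varepsilon$ and $\|\omega_\rho\|_Q^2=\Psi(\varepsilon,1)$.
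\end{lemma}

\begin{proof}
We first verify Smolyak's identity
\begin{equation}\label{eq:smolyak}
\omega_\rho(y)=\inf_{a\in\R^Z}\Big\{\Big\|\delta_y-\sum_za_z\delta_z\Big\|_*+\sum_z|a_z|\rho(z)\Big\}.
\end{equation}
The inequality $\le$ is the triangle inequality. For the converse, assume that $\omega_\rho(y)<\infty$, and for $u\in\R^Z$ let
\[
H(u)=\sup\{f(y):\ [f]_s\le1,\ |f-u|\le\rho\text{ on }Z\}.
\]
This function is concave. It exceeds $-\infty$ near $0$, because small data can be interpolated by small smooth bumps. As $H(0)$ is finite, $H$ never equals $+\infty$ and has a supergradient $a$ at $0$. Given $f$ with $[f]_s\le1$, take $u_z=f(z)-\rho(z)\operatorname{sign}(a_z)$. Then $f(y)\le H(u)\le H(0)+a\cdot u$, that is,
\[
f(y)-\sum_za_zf(z)+\sum_z|a_z|\rho(z)\le\omega_\rho(y).
\]
Taking the supremum over $f$ proves \eqref{eq:smolyak}.

Let $\mathcal A$ be the convex set of schemes with finite bias. If it is empty, then \eqref{eq:smolyak} gives $\omega_0(y)=\infty$ for some $y$, and $\rho=0$ works. Otherwise consider
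\[
\mathcal L(A,t)=\big\|b_A+|A|\sqrt t\big\|_Q^2
\]
for $A\in\mathcal A$ and $t$ in the compact convex set $\{t\in[0,\infty)^Z:\sum_zP(z)t_z\le\varepsilon\}$. In $A$, it is a weighted sum of squares of nonnegative, convex, lower semicontinuous functions. It is therefore convex and lower semicontinuous. In $t$, it is a nonnegative combination of $1$, $\sqrt{t_z}$ and $\sqrt{t_zt_{z'}}$, so it is concave and continuous. Sion's minimax theorem \cite{Sion} gives
\[
\Psi(\varepsilon,1)=\inf_A\max_t\mathcal L(A,t)=\max_t\inf_A\mathcal L(A,t)=\max_t\|\omega_{\sqrt t}\|_Q^2 .
\]
The last step optimizes each row of $A$ separately and uses \eqref{eq:smolyak}.
\end{proof}

The concavity in $t$ also shows that each finite $\Psi_A(\cdot,c)$ is concave. These functions are continuous and nondecreasing. Their infimum $\Psi(\cdot,c)$, when finite, is therefore concave and right-continuous.

\subsection{Merging the Extremal Functions}

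\begin{lemma}\label{lem:merge}
There is $C_0=C_0(s,d)$ with the following property. Let $\K$ be the symmetric convex hull of finitely many functions with $[f]_s\le1$, and let $\omega(x)=\max_{f\in\K}f(x)$. For every finite $E$ there are finitely many functions $g_j$ such that
\begin{itemize}
\item[\emph{(a)}] $\sum_j|g_j|\le\omega$ on $\R^d$;
\item[\emph{(b)}] $[\sum_j\xi_jg_j]_s\le1$ for all signs $\xi_j\in\{-1,1\}$;
\item[\emph{(c)}] $\sum_jg_j(y)^2\ge\omega(y)^2/C_0$ for all $y\in E$.
\end{itemize}
\end{lemma}

\begin{proof}
The constants $C_1,C_2,\dots$ are at least one and depend only on $s$ and $d$. Let $D=\binom{q+d}{d}$, and let $J_xf=(\partial^\gamma f(x))_{|\gamma|\le q}\in\R^D$ be the jet of $f$ at $x$. For $h>0$, give $\R^D$ the Euclidean norm
\[
|u|_h^2=\sum_{|\gamma|\le q}h^{2(|\gamma|-s)}u_\gamma^2 .
\]
Since $\alpha\le s-|\gamma|\le s$,
\begin{equation}\label{eq:scale}
t^{-\alpha}|u|_h\le|u|_{th}\le t^{-s}|u|_h\qquad(0<t\le1).
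\end{equation}
Let $T_{x,x'}$ be the linear map that sends the jet at $x$ of a polynomial of degree at most $q$ to its jet at $x'$. For $|x-x'|\le h$ and $f\in\K$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|T_{x,x'}u|_h\le C_1|u|_h,\qquad |J_{x'}f-T_{x,x'}J_xf|_h\le C_1 .
\end{equation}

\medskip\noindent\emph{Step 1: critical scales.}
The set $J_x\K$ is compact, convex and symmetric. Let $V_x$ be its span and $D_x=\dim V_x$. By John's theorem, $V_x$ has a Euclidean norm $\|\cdot\|_x$ whose unit ball $\mathcal B_x$ satisfies
\[
\mathcal B_x\subseteq J_x\K\subseteq\sqrt D\,\mathcal B_x .
\]
Let $\sigma_1(x,h)\ge\dots\ge\sigma_{D_x}(x,h)>0$ be the singular values of the inclusion $(V_x,\|\cdot\|_x)\to(\R^D,|\cdot|_h)$. By the min-max principle, they obey the inequalities \eqref{eq:scale} as functions of $h$. Each therefore decreases continuously and strictly from $\infty$ to $0$. Define $h_k(x)$ by $\sigma_k(x,h_k(x))=1$. For $D_x<k\le D$, put $\sigma_k(x,h)=h_k(x)=0$. Then $h_1(x)\ge\dots\ge h_D(x)$. We claim that
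\begin{equation}\label{eq:slow}
h_k(x')\le C_2\max\{h_k(x),|x-x'|\}\qquad(x,x'\in\R^d).
\end{equation}
Assume $x\neq x'$, and let $h$ be the maximum on the right. Recall that $\sigma_k(x,h)$ is the minimum, over subspaces $L\subseteq\R^D$ of dimension less than $k$, of the largest $|\cdot|_h$-distance from a point of $\mathcal B_x$ to $L$. As $\sigma_k(x,h)\le1$, the set $J_x\K$ lies within distance $\sqrt D$ of such an $L$. By \eqref{eq:taylor}, $J_{x'}\K$ lies within distance $C_1(\sqrt D+1)$ of $T_{x,x'}L$. Hence $\sigma_k(x',h)\le C_1(\sqrt D+1)$. With $C_2=(C_1(\sqrt D+1))^{1/\alpha}$ we get $\sigma_k(x',C_2h)\le1$, which proves \eqref{eq:slow}.

\medskip\noindent\emph{Step 2: cubes with bounded overlap.}
Let $\kappa=1/(4\sqrt d\,C_2)$. For $y\in E$ and $k\le D_y$, let $I_k(y)$ be the half-open dyadic cube containing $y$ whose side lies in $(\kappa h_k(y)/2,\kappa h_k(y)]$. Let $\mathcal I$ be the set of distinct cubes obtained. Write $\ell_I$ for the side of $I$, $x_I$ for its center, and $3I$ for its closed concentric triple.

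If $x\in3I_k(y)$, then $|x-y|\le h_k(y)/(2C_2)$. Applying \eqref{eq:slow} in both directions gives
\[
h_k(x)/C_2\le h_k(y)\le C_2h_k(x).
\]
For fixed $x$ and $k$, this leaves at most $2+2\log_2C_2$ possible side lengths. Each side length allows at most $4^d$ cubes with $x\in3I$. So every $x\in\R^d$ lies in $3I$ for at most $C_3=D\,4^d(2+2\log_2C_2)$ cubes $I\in\mathcal I$.

\medskip\noindent\emph{Step 3: a bounded number of functions per cube.}
Fix
\[
R=1+\sqrt D,\qquad \delta=\frac1{2DR^D(R+1)},\qquad \eta=\delta^{s/\alpha}\le\delta,\qquad C_4=2C_1(2/\kappa)^s .
\]
For $I\in\mathcal I$, let $\|f\|_I=\max_{x\in3I}|J_xf|_{\ell_I}$ and $\K_I=\{f\in\K:\|f\|_I\le C_4\}$. For $f\in\K_I$, the rescaled function $\tilde f(x)=\ell_I^{-s}f(x_I+\ell_Ix)$ has $[\tilde f]_s\le1$, and its derivatives up to order $q$ are bounded by $C_4$ on $[-\frac32,\frac32]^d$. By Arzel\`a--Ascoli, the functions with these two properties form a totally bounded subset of $C^q([-\frac32,\frac32]^d)$. That subset depends only on $s$ and $d$. Hence a maximal $\eta$-separated set $\Net_I\subseteq\K_I$ for $\|\cdot\|_I$ has at most $C_5$ elements.

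These sets have the following property for $y\in E$ and $k\le D_y$:
\begin{equation}\label{eq:net}
u\in\mathcal B_y,\ |u|_{h_k(y)}\le1\quad\Longrightarrow\quad|u-J_yf'|_{h_k(y)}\le\eta\ \text{ for some }f'\in\Net_{I_k(y)} .
\end{equation}
Indeed, write $u=J_yf$ with $f\in\K$, and let $I=I_k(y)$. By \eqref{eq:taylor}, $|J_xf|_{h_k(y)}\le2C_1$ for $x\in3I$. By \eqref{eq:scale}, $f\in\K_I$. Choose $f'\in\Net_I$ with $\|f-f'\|_I\le\eta$, and use $\ell_I\le h_k(y)$.

\medskip\noindent\emph{Step 4: one of the chosen functions is large at $y$.}
Fix $y\in E$ with $\omega(y)>0$, and drop $y$ from $V_y$, $\|\cdot\|_y$ and $h_k(y)$. Let $e(u)=u_0$ be the value coordinate of a jet, and let $w$ be the norm of $e$ on $(V,\|\cdot\|)$. Then $\omega(y)\le\sqrt D\,w$. Let $M$ be the largest value of $|f(y)|$ over $f\in\Net_{I_k(y)}$ and $k\le D_y$. Define
\[
a_k=\max\{e(u):\ u\in V,\ \|u\|\le1,\ |u|_{h_k}\le1\}\quad(k\le D_y),\qquad a_{D_y+1}=0 .
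\]
Since $\sigma_1(y,h_1)=1$, we have $a_1=w$. We claim that
\begin{equation}\label{eq:rec}
a_k\le M+Ra_{k+1}+(R+1)\delta w\qquad(k\le D_y).
\end{equation}
Apply \eqref{eq:net} to a maximizer for $a_k$, and subtract the resulting jet $J_yf'$. The difference $u\in V$ satisfies
\[
\|u\|\le R,\qquad |u|_{h_k}\le\eta,\qquad a_k\le M+e(u).
\]
Let $L\subseteq V$ be spanned by the right singular vectors of index greater than $k$ at scale $h_k$. The first $k$ singular values at that scale are at least one. Measuring distance in $\|\cdot\|$, we obtain
\begin{equation}\label{eq:dist}
\dist(u',L)\le|u'|_{h_k}\qquad(u'\in V).
\end{equation}
If $k=D_y$, then $L=\{0\}$. So $\|u\|\le\eta$ and $e(u)\le\delta w$, which gives \eqref{eq:rec}. If $k<D_y$, let $t=h_{k+1}/h_k\in(0,1]$ and consider two cases.

Suppose first that $t^\alpha\ge\delta$. Then $|u|_{h_{k+1}}\le t^{-s}\eta\le1$. Thus $u/R$ is admissible for $a_{k+1}$, and $e(u)\le Ra_{k+1}$.

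Suppose next that $t^\alpha<\delta$. Let $L'$ be spanned by the right singular vectors of index greater than $k$ at scale $h_{k+1}$. Every $u'\in L'$ has $|u'|_{h_{k+1}}\le\|u'\|$, so $\dist(u',L)\le\delta\|u'\|$ by \eqref{eq:scale} and \eqref{eq:dist}. All singular values of the orthogonal projection $L'\to L$ are therefore at least $\sqrt{1-\delta^2}$. Because $\dim L=\dim L'$, the same holds for its adjoint, the projection $L\to L'$. Hence every unit vector of $L$ is within $\delta$ of $L'$. Projecting $u$ first onto $L$, we get
\[
\dist(u,L')\le\eta+R\delta\le(R+1)\delta .
\]
The orthogonal projection $u'$ of $u$ onto $L'$ has $|u'|_{h_{k+1}}\le\|u'\|\le R$. Therefore
\[
e(u)\le e(u')+(R+1)\delta w\le Ra_{k+1}+(R+1)\delta w .
\]
This proves \eqref{eq:rec} in all cases.

Iterating \eqref{eq:rec} gives $w\le DR^D\big(M+(R+1)\delta w\big)=DR^DM+w/2$. Consequently,
\begin{equation}\label{eq:large}
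M\ge\frac{\omega(y)}{2D^{3/2}R^D}.
\end{equation}

\medskip\noindent\emph{Step 5: cutting off.}
Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $[-1,1]^d$. Let $\chi_I(x)=\chi((x-x_I)/\ell_I)$. For $f\in\Net_I$, scaling, the Leibniz rule and the bounds on $\tilde f$ give $[\chi_If]_s=[\chi\tilde f]_s\le C_6$. Let the $g_j$ be the functions
\[
\frac{\chi_If}{2C_3C_5C_6},\qquad I\in\mathcal I,\ f\in\Net_I .
\]
Each point lies in at most $C_3C_5$ of their supports, and $|\chi_If|\le\omega$. This gives (a). At most $2C_3C_5$ terms contribute to the difference of a derivative at two points, which gives (b). Finally, $\chi_{I_k(y)}(y)=1$, so \eqref{eq:large} gives (c).
\end{proof}

\subsection{Completing the Proof}

Take $\rho$ from Lemma~\ref{lem:dual}. If $\omega_\rho(y)=\infty$ for some $y$, its definition supplies admissible functions with arbitrarily large $\|f\|_Q$. Assume from now on that $\omega_\rho$ is finite on $E$.

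If $s\le1$, let $f(x)=\min_{z\in Z}(\rho(z)+|x-z|^s)$. Then $[f]_s\le1$, $0\le f\le\rho$ on $Z$, and $f\ge\omega_\rho$ on $E$. This proves \eqref{eq:extremal} with $C=1$.

If $s>1$, choose for each $y\in E$ a function $f_y$ with $[f_y]_s\le1$, $|f_y|\le\rho$ on $Z$ and $f_y(y)\ge\omega_\rho(y)/2$. Apply Lemma~\ref{lem:merge} to their symmetric convex hull, whose envelope $\omega$ is at most $\rho$ on $Z$ and at least $\omega_\rho/2$ on $E$. Every signed sum $f_\xi=\sum_j\xi_jg_j$ has $[f_\xi]_s\le1$ and $\|f_\xi\|_P^2\le\|\rho\|_P^2\le\varepsilon$. For independent uniform signs,
\[
\EE_\xi\|f_\xi\|_Q^2=\sum_j\|g_j\|_Q^2\ge\frac{\|\omega_\rho\|_Q^2}{4C_0}.
\]
Some choice of signs therefore satisfies \eqref{eq:extremal} with $C=4C_0$.

For part (i), take $f$ from \eqref{eq:extremal} with $2c$ in place of $c$, and set $G\equiv f/2$ and $\Fh\equiv-f/2$. For part (ii), take $f$ with $\varepsilon=0$ and set $G_\pm\equiv\pm f$. These two operators generate identical training data, and every prediction $g$ satisfies $\frac12(\|g-f\|_Q^2+\|g+f\|_Q^2)\ge\|f\|_Q^2$. Taking expectations finishes the proof. \qed

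\section{Proofs of Theorem \ref{thm:ub} and Proposition \ref{prop:ms}}\label{app:ub}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $W=\Fh-G$ and $\rho(z)=(\EE\,W(v)(z)^2)^{1/2}$, so that $\|\rho\|_P^2\le\varepsilon$. Fix a scheme $A$ and put $\pi_y=\delta_y-\sum_zA_{yz}\delta_z$. Then
\begin{align*}
W(v)(y)&=\sum_zA_{yz}W(v)(z)+\pi_y(\Fh(v))-\pi_y(G(v)),\\
\Fh_A(v)(y)-G(v)(y)&=\sum_zA_{yz}W(v)(z)-\pi_y(G(v)).
\end{align*}
By Minkowski's inequality, their $L^2(\mu)$ norms are at most $(|A|\rho)(y)+2c\,b_A(y)$ in case (i) and $(|A|\rho)(y)+c\,b_A(y)$ in case (ii). Square and average over $y\sim Q$. For (i), take the infimum over $A$.
\end{proof}

Applying part (i) to the constant operators $\pm f/2$ shows that
\begin{equation}\label{eq:easy}
\|f\|_Q^2\le\Psi(\|f\|_P^2,c)\qquad\text{whenever }[f]_s\le c .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:ms}]
For a unit vector $\zeta\in L^2(\mu)$, let $f_\zeta(y)=\langle U(y),\zeta\rangle$. Then $[f_\zeta]_s\le c$, after a McShane extension in case (i). Hence $\|\pi(U)\|_{L^2(\mu)}=\sup_\zeta|\pi(f_\zeta)|\le c\|\pi\|_*$.
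\end{proof}

\section{Proof of Corollary \ref{cor:unif}}\label{app:cor}

For $y\in E$ and each coordinate $i$, choose $q+1$ consecutive coarse nodes that include $\lfloor Ny_i\rfloor/N$. They all lie within $(q+1)/N$ of $y_i$. Let row $y$ of $A$ contain the tensor-product Lagrange weights for these nodes. The weights are bounded in terms of $q$ and $d$, and they reproduce polynomials of degree $q$. Taylor's theorem gives $b_A(y)\lesssim N^{-s}$. Each row has at most $(q+1)^d$ nonzero entries, and each column has at most $((2q+3)m)^d$. Since $|E|=m^d|Z|$, Cauchy--Schwarz gives $\load(A)\lesssim1$. The upper bound now follows from \eqref{eq:sandwich}.

When $s\le1$, this is the scheme that rounds down. It sends exactly $m^d$ test points to each training point, so its load is one. The mean squared rounding distance is at most $d/(3N^2)$, so Jensen's inequality gives $\bias(A)\le(d/3)^sN^{-2s}$.

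For the lower bound, apply \eqref{eq:easy} to the constant $\sqrt\varepsilon$ and to $\frac c2(\pi N)^{-s}\sin(\pi Nx_1)$. The second function has seminorm at most $c$ and vanishes on $Z$. For $m\ge2$, the mean of $\sin^2(\pi Nx_1)$ under $Q$ is $1/2$. \qed

\section{Proof of Theorem \ref{thm:hall}}\label{app:hall}

\emph{Upper bound.} Let $[f]_s\le c$ and $t>0$, and put $S=\{y\in E:|f(y)|>2ct^s\}$. Then $|f|>ct^s$ on $S^t$, so
\[
Q(|f|>2ct^s)\le\lambda P(|f|>ct^s)+\Delta_\lambda(t).
\]
Integrating against $d(4c^2t^{2s})$ gives $\|f\|_Q^2\le4\lambda\|f\|_P^2+4c^2\Gamma_\lambda$. Apply this to the function in \eqref{eq:extremal}, where $C=1$.

\medskip\noindent\emph{Lower bound.} The function $\Psi(\cdot,c)$ is finite, concave and right-continuous, so it suffices to treat $\varepsilon>0$. Choose a supporting line $\Psi(u,c)\le\lambda'u+K$, valid for all $u\ge0$, with equality at $u=\varepsilon$. Constant functions in \eqref{eq:easy} show that $\Psi(u,c)\ge u$, so $\lambda'\ge1$. Put $\lambda=4\lambda'/3$.

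For $k\in\mathbb Z$, let $t_k=2^{k/s}$ and let $S_k$ attain $\Delta_\lambda(t_k)$. Take $S_k=\emptyset$ when $\Delta_\lambda(t_k)=0$, which holds once $t_k\ge\operatorname{diam}E$. Define
\[
f(x)=c\,\sup_k\big(2^k-\dist(x,S_k)^s\big)_+,
\]
where empty sets contribute zero. Then $[f]_s\le c$, and by summing a geometric series,
\[
\tfrac34c^2\sum_k4^k\mathbf 1_{S_k}\ \le\ f^2\ \le\ c^2\sum_k4^k\mathbf 1_{S_k^{t_k}} .
\]
Since $\Delta_\lambda$ is nonincreasing, $\Gamma_\lambda\le3\sum_k4^k\Delta_\lambda(t_k)$. By \eqref{eq:easy},
\[
K\ge\|f\|_Q^2-\lambda'\|f\|_P^2\ge\tfrac34c^2\sum_k4^k\Delta_\lambda(t_k)\ge\tfrac14c^2\Gamma_\lambda .
\]
Thus $\Psi(\varepsilon,c)=\lambda'\varepsilon+K\ge\frac14(\lambda\varepsilon+c^2\Gamma_\lambda)$. \qed

\section{Proof of Theorem \ref{thm:besov}}\label{app:besov}

The space $X$ contains smooth bumps and embeds in the bounded continuous functions, so $0<\Phi<\infty$. Both upper bounds use
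\begin{equation}\label{eq:split}
\|f\|_Q^2\le2\|A(f|_Z)\|_Q^2+2\|f-A(f|_Z)\|_Q^2 .
\end{equation}

\subsection{Proof of part (i)}

We use the atomic decomposition of Besov spaces (\cite{FJ}; \cite[Theorem~13.8]{Tri}). An atom for a dyadic cube $J\subset\R^d$ with $\ell_J\le1$ is a $C^1$ function $a_J$ supported in $3J$ with $|a_J|\le\ell_J^\theta$ and $|\nabla a_J|\le\ell_J^{\theta-1}$. For $0<s<1$ and $p,r\ge1$, the norm $\|f\|_X$ is comparable to the infimum of $\|t\|_{p,r}$ over all representations $f=\sum_Jt_Ja_J$. Since $\theta>0$, the series converges uniformly when summed level by level. We also use the following form of H\"older's inequality:
\begin{equation}\label{eq:holder}
\|w_\lambda\|_{p^*,r^*}=\sup\Big\{\sum_Iw_\lambda(I)\,t_I^2:\ \|t\|_{p,r}\le1\Big\}.
\end{equation}

\medskip\noindent\emph{Upper bound.} Fix $\lambda>0$. If $\varrho_\lambda(y)<1$, let $Au(y)$ be the $P$-average of $u$ over $B_y=B(y,\varrho_\lambda(y))$. This is well defined because $0<Q(B_y)\le\lambda P(B_y)$. If $\varrho_\lambda(y)=1$, let $Au(y)=0$.

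Let $\tau>0$ and $S=\{y\in E:|Au(y)|>\tau\}$. By the Besicovitch covering theorem, a subfamily of $\{B_y\}_{y\in S}$ covers $S$ with overlap at most $N_d$, a constant depending on $d$. (A ball of radius zero can be enlarged without changing its intersection with $E$.) Summing over this subfamily,
\[
Q(S)\le\sum Q(B_y)\le\lambda\sum P(B_y)\le N_d\,\lambda\,\|u\|_{L^1(P)}/\tau .
\]
As $A$ is a contraction in the supremum norm, applying this to $u\mathbf 1_{|u|>\tau}$ gives
\[
Q(|Au|>2\tau)\le\frac{N_d\lambda}{\tau}\int_{|u|>\tau}|u|\,dP .
\]
Integrating against $8\tau\,d\tau$ yields $\|Au\|_Q^2\le8N_d\lambda\|u\|_P^2$.

Next fix $f\in X$. Let $o_I$ be the oscillation of $f$ on $3I$ when $\ell_I<1$, and let $o_I=2\|f\|_\infty$ when $\ell_I=1$. The error $|f(y)-A(f|_Z)(y)|$ is zero if $\varrho_\lambda(y)=0$, and it is at most $o_I$ if $y\in E_I$. By \eqref{eq:holder},
\[
\|f-A(f|_Z)\|_Q^2\le\sum_IQ(E_I)\,o_I^2\le\|w_\lambda\|_{p^*,r^*}\,\big\|(\ell_I^{-\theta}o_I)_I\big\|_{p,r}^2 .
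\]
To bound the last norm, take an atomic representation of $f$ with $\|t\|_{p,r}\lesssim\|f\|_X$. Let $T_i$ be the $\ell_p$ norm of the coefficients with $\ell_J=2^{-i}$. For $\ell_I=2^{-j}$, the atoms of level $i$ contribute to $o_I$ at most a constant times
\[
2^{-i\theta}\min\{1,2^{i-j}\}\,\max\{|t_J|:\ \ell_J=2^{-i},\ 3J\cap3I\ne\emptyset\}.
\]
A given $J$ appears in this maximum for $O(1)$ cubes $I$ of level $j$ if $i\ge j$, and for $O(2^{(j-i)d})$ of them if $i<j$. Hence the $\ell_p$ norm of $(\ell_I^{-\theta}o_I)$ at level $j$ is at most a constant times
\[
\sum_{i\ge j}2^{-(i-j)\theta}T_i+\sum_{i<j}2^{-(j-i)(1-s)}T_i .
\]
Since $\theta>0$ and $s<1$, Young's inequality gives $\|(\ell_I^{-\theta}o_I)\|_{p,r}\lesssim\|f\|_X$. Now \eqref{eq:split} yields $\Phi\lesssim\lambda\varepsilon+c^2\|w_\lambda\|_{p^*,r^*}$.

\medskip\noindent\emph{Lower bound.} Take $\lambda=2\Phi/\varepsilon$. Then \eqref{eq:hom} reads
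\begin{equation}\label{eq:hom2}
\|f\|_Q^2-\tfrac\lambda2\|f\|_P^2\le\Phi\,\|f\|_X^2/c^2 .
\end{equation}
Only finitely many $E_I$ are nonempty. Split each such $I$ into boundedly many pieces of diameter at most $\ell_I/4$. By pigeonhole, some $y_I\in E_I$ has $Q(B(y_I,\ell_I/4))\gtrsim Q(E_I)$.

Fix a smooth, radial, radially nonincreasing function $\psi$ that equals one on $B(0,1/4)$ and vanishes outside $B(0,1/2)$. Let $\psi_I(x)=\psi((x-y_I)/\ell_I)$. For $0<\tau\le1$, the set $\{\psi_I^2\ge\tau\}$ is a closed ball about $y_I$ of radius at most $\ell_I/2<\varrho_\lambda(y_I)$. Its $Q$-mass therefore exceeds $\lambda$ times its $P$-mass. Integrating over $\tau$ gives $\|\psi_I\|_Q^2\ge\lambda\|\psi_I\|_P^2$, and hence
\[
\|\psi_I\|_Q^2-\tfrac\lambda2\|\psi_I\|_P^2\ge\tfrac12\|\psi_I\|_Q^2\gtrsim Q(E_I).
\]
Let $\|t\|_{p,r}\le1$ and $f_\xi=\sum_I\xi_It_I\ell_I^\theta\psi_I$, with independent uniform signs $\xi_I$. The atomic decomposition gives $\|f_\xi\|_X\lesssim1$. Averaging \eqref{eq:hom2} over the signs removes the cross terms and yields $\sum_Iw_\lambda(I)t_I^2\lesssim\Phi/c^2$. By \eqref{eq:holder}, $\lambda\varepsilon+c^2\|w_\lambda\|_{p^*,r^*}\lesssim\Phi$. \qed

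\subsection{Proof of part (ii)}

The upper bound on $\Phi$ follows from \eqref{eq:split}. For the lower bound we use Maurey's theorem \cite{Mau}: a bounded operator from a subspace of a Banach space $Y$ of type~2 into a Hilbert space extends to $Y$, and its norm grows by a factor that depends only on the type~2 constant of $Y$.

The space $X$ is isomorphic to a subspace of $\ell_r(L^p)$ or of $L^p$, so it has type~2 when $2\le p,r<\infty$. Give $Y=X\oplus L^2(P)$ the norm $(\|f\|_X^2/c^2+\|u\|_P^2/\varepsilon)^{1/2}$. Its type~2 constant equals that of $X$. By \eqref{eq:hom}, the map $(f,f|_Z)\mapsto f|_E\in L^2(Q)$ has squared norm at most $\Phi$ on its domain. Extend it to $T:Y\to L^2(Q)$ with $\|T\|^2\lesssim\Phi$, and set $Au=T(0,u)$. Then $\|A\|^2\varepsilon\lesssim\Phi$. Moreover $f|_E-A(f|_Z)=T(f,0)$, so $c^2\|f-A(f|_Z)\|_Q^2\lesssim\Phi\,\|f\|_X^2$. \qed

\end{document}
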